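# Exact Steady-State Analysis of the Data-Selective Volterra NLMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-selective Volterra normalized least-mean-square (DS-VNLMS) algorithm is known to be $l_2$-stable, but stability does not tell how accurate it is or how often it updates. The available formulas for these quantities rest on unproved independence or Gaussianity assumptions about the filter and its error. In this paper, we determine the steady-state law of the whole error process in the long-memory limit, without those assumptions. The result holds for every Volterra order, including the linear set-membership NLMS algorithm, and for white and colored Gaussian inputs. The limit is a scalar nonlinear recursion driven by a Gaussian process, whose spectrum is the unique solution of an energy balance that holds at every frequency. For white input, this proves the classical excess-error equation and gives the exact update rate. For strongly correlated input, we prove that the usual Gaussian assumption is false, and that the excess error it predicts can be wrong.

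## I. Introduction

Adaptive Volterra filters are a standard means of identifying nonlinear systems online, for instance in echo cancellation and active noise control. Their number of coefficients grows quickly with the memory and the order, so each update is expensive. The DS-VNLMS algorithm [1], which extends the set-membership NLMS algorithm [2], reduces this cost by updating only when the error exceeds a threshold.

Sharafi and Maarefparvar [3], following the linear analysis in [4], proved that this algorithm is $l_2$-stable for every threshold. They also estimated how often it updates and how often an update worsens the estimate. To do so, they treated the error as if it were the noise alone. The true values of these probabilities, and of the mean-square error, depend on the steady-state law of the error.

The usual approach to the steady state is the energy-conservation method [5], [6], applied to set-membership filters in [7], [8]. It gives an exact identity, which is then closed by assumptions, typically that the noiseless error of a long filter is Gaussian. The analyses of dependent regressors in [9]–[12] concern updates that are linear in the error. Rigorous high-dimensional limits for nonlinear updates, such as [13], [14], start from independent samples. In the present problem, the update is nonlinear, the step size is not small, and consecutive regressors share all but one input sample. To the best of our knowledge, no exact long-filter steady state has been established in this setting, even for order one.

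In this work, we obtain that steady state for every order and every Gaussian ARMA input. The form of the answer is in the spirit of dynamical mean-field theory. The proof starts from an incremental version of the robustness inequality of [3], [4]. For order one, it also adapts the tree expansions developed for approximate message passing [15]–[18].

Section II reviews the algorithm and the tools. Section III defines the steady state and proves its uniqueness, and Section IV proves convergence to it. White and strongly correlated inputs are treated in Section V, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm. Spectral densities are denoted by $S$, and $\int$ is the average over frequencies. The symbol $\Delta$ denotes the difference between two solutions. Constants $C$ do not depend on the memory length $N$ or on time. Limits are taken as $N\to\infty$ unless stated otherwise. A quantity is *negligible* if it decays faster than every power of $N$.

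## II. A short review of the algorithm and the tools

Put $M=N+1$. The regressor $\mathbf x(k)\in\mathbb R^D$ lists the products $x(k-l_1)\cdots x(k-l_p)$ with $0\le l_1\le\dots\le l_p\le N$ and $1\le p\le P$. Thus $D\sim M^P/P!$.

The desired signal is $\mathbf w_*^T\mathbf x(k)+n_k$. In terms of the deviation $\widetilde{\mathbf w}(k)=\mathbf w_*-\mathbf w(k)$, the algorithm is

$$
\widetilde{\mathbf w}(k+1)=\widetilde{\mathbf w}(k)-\frac{\varphi(e(k))}{\alpha(k)}\,\mathbf x(k),\qquad e(k)=\widetilde e(k)+n_k, \tag{1}
$$

where $\widetilde e(k)=\widetilde{\mathbf w}^T(k)\mathbf x(k)$ is the noiseless error, $\alpha(k)=\|\mathbf x(k)\|^2+\delta$, and

$$\varphi(e)=\operatorname{sign}(e)\,(|e|-\overline\gamma)_+ .$$

We fix $P\ge1$, $\overline\gamma>0$, $\delta>0$, and the laws of the signals, and assume the following.

**A1.** The input is $x(k)=\sum_{j\ge0}h_jz_{k-j}$, where $z$ is standard white Gaussian noise and $h\ne0$ decays exponentially. Its variance is $\sigma_x^2$ and its normalized autocorrelation is $r(l)$.

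**A2.** The noise is $n_k=\nu(\zeta_k)$, where $\zeta$ is standard white Gaussian noise independent of $z$, and $\nu$ is odd and Lipschitz. Moreover, $p_0=\mathbb P[n_k>\overline\gamma]>0$.

**A3.** The vector $\widetilde{\mathbf w}(0)$ is deterministic, and its norm grows at most polynomially in $N$.

Assumption A2 covers Gaussian noise with any threshold, and uniform noise whose bound exceeds the threshold.

We use two properties of $\varphi$. First,

$$(\varphi(s)-\varphi(t))(s-t)\ge(\varphi(s)-\varphi(t))^2. \tag{2}$$

Second, if $(a,a')$ is independent of $n_k$, then

$$p_0^2\,\mathbb E(a-a')^2\le\mathbb E\big(\varphi(a+n_k)-\varphi(a'+n_k)\big)^2. \tag{3}$$

This follows from Jensen's inequality, since $a\mapsto\mathbb E\varphi(a+n_k)$ has slope $\mathbb P[|a+n_k|>\overline\gamma]\ge p_0$.

We also use three standard facts about a standard Gaussian vector.

**T1 (concentration [19]).** A Lipschitz function $F$ satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\,\mathrm{Lip}(F)$. A locally Lipschitz function satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

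**T2 (diagram formulas [20]).** Let $I(\Phi)$ be the multiple Wiener integral of a tensor $\Phi$. Call a pairing of the indices of $\Phi_1,\dots,\Phi_d$ admissible if it never pairs two indices of one tensor. The product $\prod_iI(\Phi_i)$ is the sum, over admissible partial pairings, of the integrals of the contracted tensors. The joint cumulant is the sum of the contractions over admissible complete pairings that connect all the tensors. The Wick product is $I(\Phi)\diamond I(\Phi')=I(\Phi\otimes\Phi')$.

**T3 (fourth moment theorem [21]).** A *flattening* of $\Phi$ is the matrix obtained by dividing its indices into two nonempty groups. For symmetric tensors of fixed order and bounded norm, the following are equivalent:

- the fourth cumulant of $I(\Phi)$ tends to zero;
- all flattenings of $\Phi$ tend to zero in operator norm;
- $I(\Phi)$ is asymptotically normal, with its own variance.

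The usual statement uses the contraction norms $\|AA^T\|_F$ of the flattenings $A$. These lie between $\|A\|^2$ and $\|A\|\|\Phi\|$, so the two forms agree.

## III. Steady-state criterion

The input and the order enter the limit only through

$$\rho(l)=r(l)^P .$$

This is an autocorrelation sequence with a bounded spectral density $S_\rho\ge0$.

**Definition.** A *steady state* is a jointly stationary, square-integrable process $(g_k,a_k,n_k)_{k\in\mathbb Z}$, with $n$ as in A2, that has the following properties.

(i) The process $g$ is centered Gaussian, has a bounded spectral density, and is independent of $n$.

(ii) With $f_k=\varphi(a_k+n_k)$,

$$a_k=g_k-\sum_{l\ge1}\rho(l)f_{k-l}. \tag{4}$$

(iii) For every $l$, $\mathbb E[f_0(g_l+g_{-l})]=\sum_{j\in\mathbb Z}\rho(l-j)\,\mathbb E[f_0f_j]$. Equivalently,

$$2\operatorname{Re}S_{fg}(\omega)=S_\rho(\omega)\,S_f(\omega). \tag{5}$$

Here $a_k$ represents the noiseless error. The sum in (4) is the effect of the recent updates, and $g_k$ is the accumulated effect of the old ones. Integrating (5) gives the classical energy relation $2\mathbb E[a_0f_0]=\mathbb Ef_0^2$.

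Let $L$ be the convolution in (4). It acts either on $\ell^2$ of an interval, with sequences extended by zero, or on jointly stationary square-integrable processes. In both Hilbert spaces,

$$\langle f,(I+L)f\rangle=\tfrac12\|f\|^2+\tfrac12\langle f,\rho*f\rangle\ge\tfrac12\|f\|^2. \tag{6}$$

**Lemma 1 (Local equation).** In either space, $f=\varphi(y-Lf)$ has a unique solution $f=\mathcal F(y)$. For each $\eta>0$, there is an odd Lipschitz function $F$ of finitely many variables such that the sequence $F(y_k,\dots,y_{k-s})$ is within $\eta\|y\|$ of $\mathcal F(y)$. The function $F$ does not depend on $y$ or on the interval.

*Proof.* The equation says that $y-(I+L)f\in\overline\gamma\,\partial|f|$ coordinatewise. For $t>0$, this is equivalent to

$$f=\varphi_t\big(f-t(I+L)f+ty\big),$$

where $\varphi_t$ is the soft threshold at level $t\overline\gamma$. By (6) and the boundedness of $L$, the right-hand side is a strict contraction in $f$ for small $t$. To obtain $F$, iterate it finitely many times from zero and then truncate $\rho$. ∎

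**Lemma 2 (Uniqueness).** All steady states have the same law.

*Proof.* Take two steady states and put $s=\sqrt{S_g}$, $s'=\sqrt{S_{g'}}$. Realize $g$ and $g'$ by filtering one white Gaussian sequence $\xi$ with the frequency responses $s$ and $s'$. Use the same noise $n$ for both. Lemma 1 then determines $f$ and $f'$. They have spectral densities, being centered stationary functions of an i.i.d. sequence.

Put $b=\operatorname{Re}S_{f\xi}$ and $c=\sqrt{S_\rho S_f}$, and define $b',c'$ likewise. Equation (5) reads $2sb=c^2$. Where $s,s'>0$,

$$(s-s')(b-b')=\tfrac12\Big(c^2+c'^2-\tfrac{s'}{s}c^2-\tfrac{s}{s'}c'^2\Big)\le\tfrac12(c-c')^2 .$$

The component of $\xi$ on $\{s=0\}$ is independent of $f$. Hence $b=c=0$ almost everywhere on that set, and the inequality holds there too. The same applies to $\{s'=0\}$. Therefore,

$$\mathbb E[\Delta g_0\Delta f_0]=\int(s-s')(b-b')\le\tfrac12\int(c-c')^2\le\tfrac12\int S_\rho S_{\Delta f}.$$

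On the other hand, (2), (4), and (6) give

$$\mathbb E[\Delta g_0\Delta f_0]\ge\tfrac12\mathbb E(\Delta f_0)^2+\tfrac12\int S_\rho S_{\Delta f}.$$

Thus $\Delta f=0$. By Lemma 1, $(a_0,a_0')$ is independent of $n_0$. Now (3) gives $\Delta a=0$, and (4) gives $\Delta g=0$. ∎

## IV. Steady state of the DS-VNLMS algorithm

**Theorem 1 (Exact steady state).** Assume A1–A3. A steady state $(g,a,n)$ exists and is unique in law. Let $K=K_N$ satisfy

$$\frac{K}{D\,(1+\|\widetilde{\mathbf w}(0)\|^2)}\to\infty,$$

and let $\kappa$ be uniform on $\{0,\dots,K-1\}$ and independent of the signals. Then

$$\big(\widetilde e(\kappa+j),\,n_{\kappa+j}\big)_{j\ge0}\ \longrightarrow\ (a_j,n_j)_{j\ge0}$$

in finite-dimensional distributions, together with the second moments.

The horizon $K$ may grow arbitrarily fast. The theorem therefore also describes long-run time averages taken before $N\to\infty$.

We prove it in four subsections. The main task is to show that $g$ is Gaussian, and this requires different arguments for $P\ge2$ and $P=1$.

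### A. Incremental robustness and a reference filter

**Lemma 3 (Incremental robustness).** Let $\beta_k>0$ and $\|v_k\|^2\le\frac32\beta_k$. Consider the recursion

$$w_{k+1}=w_k-\varphi_kv_k/\beta_k,\qquad \varphi_k=\varphi(v_k^Tw_k+n_k).$$

Two runs with arbitrary initial vectors and noise sequences satisfy

$$\|\Delta w_K\|^2+\frac14\sum_{k<K}\frac{(\Delta\varphi_k)^2}{\beta_k}\le\|\Delta w_0\|^2+4\sum_{k<K}\frac{(\Delta n_k)^2}{\beta_k}. \tag{7}$$

*Proof.* Expanding the square and using (2), we get

$$\|\Delta w_{k+1}\|^2\le\|\Delta w_k\|^2+\beta_k^{-1}\big(-\tfrac12(\Delta\varphi_k)^2+2\Delta\varphi_k\Delta n_k\big).$$

Apply $2st\le s^2/4+4t^2$ and sum over $k$. ∎

We rescale the algorithm by setting

$$\bar\alpha=\frac{\sigma_x^{2P}M^P}{P!},\qquad u_k=\frac{\mathbf x(k)}{\sqrt{\bar\alpha}},\qquad \beta_k=\frac{\alpha(k)}{\bar\alpha},\qquad W_k=\sqrt{\bar\alpha}\,\widetilde{\mathbf w}(k).$$

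Then $W_k$ obeys the recursion of Lemma 3 with regressors $u_k$. From now on, $v_k$ is the projection of $u_k$ onto the ball of radius $\sqrt{3/2}$.

**Lemma 4 (Regressors).** For every $p$ and all $k,j$,

$$\|u_k^Tu_j-\rho(k-j)\|_p\le C_p\big(M^{-P/2}+M^{-1/2}|r(k-j)|\big). \tag{8}$$

The same bound holds for $v_k^Tv_j$. The event $\Omega_k=\{|\beta_k-1|\le\frac12\}$ fails with negligible probability, and $1/\beta_k$ is bounded in every $L^p$.

*Proof.* The product $\mathbf x^T(k)\mathbf x(j)$ is the sum of the complete symmetric polynomials of degrees $1,\dots,P$ in the variables $x(k-i)x(j-i)$, $0\le i\le N$. Let $s_1,s_2,\dots$ be their power sums. By Newton's identities, the product equals $s_1^P/P!$ plus a fixed linear combination of terms

$$s_1^as_{i_1}\cdots s_{i_b},\qquad a<P,\quad a+2b\le P,\quad i_1,\dots,i_b\ge2 .$$

In every $L^p$, we have $s_i=O(M)$. Also $s_1=M\sigma_x^2r(k-j)+O(\sqrt M)$, because $s_1$ is a Gaussian quadratic form of variance $O(M)$. The left-hand side of (8) is therefore at most

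$$C_p\sum_{a<P}\big(|r(k-j)|+M^{-1/2}\big)^aM^{-(P-a)/2},$$

which proves (8). The other claims follow from the case $k=j$, since $v_k=u_k$ on $\Omega_k$ and $\beta_k\ge\delta/\bar\alpha$ always. ∎

Define the *reference filter* by

$$a_k=v_k^Tw_k,\qquad f_k=\varphi(a_k+n_k),\qquad w_{k+1}=w_k-f_kv_k,$$

and put $g_k=a_k+\sum_{l\ge1}\rho(l)f_{k-l}$, with $a_k=f_k=0$ for $k<0$. We use the letters of Section III because these sequences will converge to the steady state. The initial vector is $w_0\sim\mathcal N(0,q_0I)$, independent of the signals. We take $q_0=0$, except in Corollary 3.

Fix the input. By (7), both $w_k$ and $(f_j)_{j\le k}$ are odd, $C$-Lipschitz functions of a standard Gaussian vector. By T1, for any vectors $c,c'$ that depend only on the input,

$$\|c^Tw_k\|_p\le C\sqrt p\,\|c\|,\qquad \Big\|\sum_jc_j'f_j\Big\|_p\le C\sqrt p\,\|c'\|, \tag{9}$$

conditionally on the input. The constant depends only on $q_0$ and $\nu$. In particular, $a_k,f_k,g_k$ are bounded in every $L^p$, and $\mathbb E\|w_k\|^2\le CD$.

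Summing the recursion between the times $i$ and $k$ gives

$$v_i^Tw_k=g_i-\sum_{j<k}\rho(i-j)f_j+\epsilon_{ik},\qquad \mathbb E\epsilon_{ik}^2\le C\Big(\frac{|i-k|}{M^P}+\frac1M\Big). \tag{10}$$

Indeed, $\epsilon_{ik}=\pm\sum_j(v_i^Tv_j-\rho(i-j))f_j$, summed over $\min(i,k)\le j<\max(i,k)$. Its bound follows from (8) and (9).

**Lemma 5 (Reduction).** Under A3, or if $W_0=w_0$, we have uniformly in $K$

$$\mathbb E\|W_K-w_K\|^2+\sum_{k<K}\mathbb E(\widetilde e(k)-a_k)^2\le C\,\mathbb E\|W_0-w_0\|^2+o(1)\,K .$$

*Proof.* Write $v_k=c_ku_k$ with $0<c_k\le1$, and put

$$n_k'=n_k+(c_k\beta_k-1)f_k+(v_k-u_k)^Tw_k .$$

Then $\varphi(u_k^Tw_k+n_k')=c_k\beta_kf_k$. Hence $w_k$ is a run of the true algorithm with noise $n'$. By Lemma 4 and (9), $\mathbb E[(n_k'-n_k)^2/\beta_k]=o(1)$ uniformly in $k$.

Inequality (7) now gives the asserted bound for $\mathbb E\|W_K-w_K\|^2$ and for

$$\sum_{k<K}\mathbb E\big[(\varphi(e(k))-f_k)^2;\,\Omega_k\big].$$

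By (3), applied conditionally on the input, it also holds for $\sum_{k<K}\mathbb E[(\widetilde e(k)-a_k)^2;\Omega_k]$.

It remains to treat $\Omega_k^c$. Since $\beta_j\ge\delta/\bar\alpha$, the true algorithm started from zero satisfies the first bound in (9) with a constant that is polynomial in $N$ and uniform in time. Starting from $W_0$ changes its state by at most $\|W_0\|$. Thus $\|\widetilde e(k)\|_4$ is polynomially bounded, uniformly in $k$, and the contribution of $\Omega_k^c$ is negligible. ∎

For a random variable $G$, let $d(G)$ be the bounded-Lipschitz distance from its law to the set of centered normal laws, including the point mass at zero. This set is weakly closed.

**Proposition 1 (Gaussianity).** Let $q_0=0$. Fix a positive integer $T$ and a finitely supported sequence $(c_i)$. Put $J=TD$ and $G_k=\sum_ic_ig_{k+i}$. Then

$$\frac1J\sum_{k<J}d(G_k)\to0 .$$

In the next two subsections, constants may depend on $T$ and $(c_i)$. The matrix $V$ has rows $v_k^T$, $0\le k<J$.

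### B. Proof of Proposition 1 for $P\ge2$

The argument works for every fixed $q_0\ge0$, uniformly in $3M\le k<J$. The first $3M=o(J)$ times can be ignored.

*Step 1: Decoupling.* Put $w=w_{k-3M}$. By (10), $G_k=\sum_ic_iv_{k+i}^Tw+o(1)$ in $L^2$.

Let $x'$ be the input generated by the variables $z_j$ with $j\ge k-3M$ alone. It is independent of $w$, and is exponentially close to $x$ on the windows of the regressors $v_{k+i}$. Form $\sum_ic_iu_{k+i}$ from $x'$, and let $\hat v$ be its projection onto the $P$th Wiener chaos.

This projection removes the $O(M^{P-1})$ monomials of degree below $P$. From each remaining monomial, it removes terms that contain a covariance factor $\sigma_x^2r(l_a-l_b)$, up to a negligible error. Since $r$ is summable,

$$\mathbb E\Big\|\sum_ic_iv_{k+i}-\hat v\Big\|^2=O(1/M).$$

By (9), $G_k=\hat v^Tw+o(1)$ in $L^2$.

*Step 2: Conditional normality.* Given $w$, we have $\hat v^Tw=I(\Phi)$, where

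$$\Phi=\bar\alpha^{-1/2}\sum_ic_iA_i^{\otimes P}\,\mathcal T(w).$$

Here $\mathcal T(w)$ is the symmetrized tensor of the degree-$P$ coefficients of $w$, so $\mathcal T$ is a linear contraction. The matrix $A_i$ expresses the window of $x'$ at time $k+i$ in terms of $z$, so $\|A_i\|\le\sum_j|h_j|$.

By (9), the bilinear form of a flattening of $\mathcal T(w)$, evaluated at fixed unit vectors, is sub-Gaussian with a bounded constant. A union bound over $\frac14$-nets of the two unit spheres shows that its operator norm is $O(M^{(P-1)/2})$ in probability. Hence every flattening of $\Phi$ has norm $O(M^{-1/2})$, while $\|\Phi\|=O(1)$, in probability.

By T3, the conditional law of $\hat v^Tw$ is asymptotically $\mathcal N(0,\varsigma(w)^2)$. Here $\varsigma(w)$ is the conditional standard deviation. It is a seminorm satisfying $\varsigma(w)\le CD^{-1/2}\|w\|$.

*Step 3: Concentration of the variance.* By T1 and (7), $\operatorname{Var}(\varsigma(w)\mid x)\le C/D$. It remains to bound the variance of $Z(x)=\mathbb E[\varsigma(w)\mid x]$.

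Fix two inputs, and mark the quantities of the second with a prime. The sequence $w_t^\circ=w_0-\sum_{j<t}f_j'v_j$ is a run of the reference filter for the first input, with the noise changed by

$$(v_t'-v_t)^Tw_t'-\sum_{j<t}v_t^T(v_j'-v_j)f_j' .$$

By (9), the expected total energy of this change is at most $C(1+\|V\|^2)\|V'-V\|_F^2$. Also $\mathbb E\|w_t'-w_t^\circ\|^2\le C\|V'-V\|_F^2$. Thus (7) yields

$$|\Delta Z|\le CD^{-1/2}(1+\|V\|)\,\|V'-V\|_F .$$

Each input sample occurs in at most $M$ windows. Differentiating the monomials therefore bounds the squared local Lipschitz constant of $x\mapsto V$, for the Frobenius norm, by

$$C\max_{t<J}\Big(1+\frac1M\sum_{i=0}^Nx(t-i)^2\Big)^{P-1}.$$

This quantity is bounded in every $L^p$, since each average is $\sigma_x^2+O(M^{-1/2})$ in every $L^p$ and $J$ is polynomial in $M$. Moreover, (8) gives $\mathbb E\|V\|^4\le\mathbb E\|VV^T\|_F^2\le CD$. The covariance of $x$ has bounded norm, so T1 gives $\operatorname{Var}Z\le CD^{-1/2}$.

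Consequently, $G_k$ is asymptotically $\mathcal N(0,\mathbb E\varsigma(w)^2)$. ∎

### C. Proof of Proposition 1 for $P=1$

Now $D=M$. The filter adapts on the time scale of its own memory, so the preceding decoupling is unavailable. We approximate the filter by one with finitely many blocks, and prove Gaussianity block by block.

Put $m=(T+2)M$, and index vectors and matrices by $\mathbb Z_m$, padding with zeros. Extend $(z_t)_{-2M\le t<J}$ periodically and filter it with $h$ to obtain $x^\circ$. Let $X$ be the circulant matrix with entries $x^\circ(k-i)/(\sigma_x\sqrt M)$. Its eigenvalues are

$$\sigma_x^{-1}\sqrt{T+2}\;\hat h(2\pi\xi/m)\,\hat z_\xi,\qquad \xi\in\mathbb Z_m .$$

The variables $\hat z_\xi$, $0\le\xi\le m/2$, are independent standard Gaussians, complex except at $0$ and $m/2$, and $\hat z_{-\xi}=\overline{\hat z_\xi}$.

Let $U$ keep the rows $[0,J)$ and the columns $[0,M)$ of $X$. Then $U-V$ is negligible in every $L^p$. The Schatten norms satisfy $\mathbb E\|U\|_{S_p}^p\le\mathbb E\|X\|_{S_p}^p\le C_pm$.

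*Step 1: A stable block filter.* Split $[0,J)$ into $B$ consecutive intervals of nearly equal length, with coordinate projections $\Pi_1,\dots,\Pi_B$. Define

$$U_b=\Pi_bU,\qquad R_b=\Pi_b\,[\rho(k-j)]_{k,j}\,\Pi_b,\qquad A_b=(R_b+\tfrac12I)^{1/2},$$

$$\hat U_b=A_b\operatorname{clip}(A_b^{-1}U_b),\qquad \hat U=\sum_b\hat U_b .$$

The map $\operatorname{clip}$ replaces each singular value $s$ by $\min(s,1)$. It is the projection onto the operator-norm unit ball, and hence is 1-Lipschitz for $\|\cdot\|_F$. By construction,

$$\hat U_b\hat U_b^T\preceq R_b+\tfrac12\Pi_b. \tag{11}$$

Starting from $\hat w_1=0$, define

$$y_b=\hat U_b\hat w_b,\qquad \hat f_b=\mathcal F(y_b+\Pi_bn),\qquad \hat w_{b+1}=\hat w_b-\hat U_b^T\hat f_b,$$

where $\mathcal F$ acts on the $b$th interval. Put $y=\sum_by_b$ and $\hat f=\sum_b\hat f_b$. With $g$ restricted to $[0,J)$, we claim that

$$\limsup_{N\to\infty}\ m^{-1}\mathbb E\|g-y\|^2\le CB^{-1/4}, \tag{12}$$

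where $C$ does not depend on $B$.

We first bound the effect of clipping. We have $(s-1)_+\le(s^2-1)_+$ and $A_b^{-1}R_bA_b^{-1}\preceq I$. Also, the Frobenius norm of the positive part of a symmetric matrix is its distance to the negative semidefinite cone. Therefore,

$$\|U_b-\hat U_b\|_F\le C\big\|(A_b^{-1}U_bU_b^TA_b^{-1}-I)_+\big\|_F\le C\|U_bU_b^T-R_b\|_F .$$

By (8), $\sum_b\mathbb E\|U_bU_b^T-R_b\|_F^2\le Cm/B$ for large $N$. Next, $\hat U$ is a block-diagonal matrix of bounded norm multiplied by $U$. Interpolation of Schatten norms and Hölder's inequality give

$$\mathbb E\|UU^T-\hat U\hat U^T\|_F^2\le C\,\mathbb E\Big[\|U\|_{S_4}^2\,\|U-\hat U\|_F^{1/2}\,\|U\|_{S_6}^{3/2}\Big]\le CmB^{-1/4}.$$

On $[0,J)$, the two filters solve

$$f=\varphi(n-L_Vf),\qquad \hat f=\varphi(n-\hat L\hat f).$$

Here $L_V$ is the strictly lower triangular part of $VV^T$. The strictly lower triangular matrix $\hat L$ has entries $\rho(k-j)$ inside the diagonal blocks and $(\hat U\hat U^T)_{kj}$ below them. The preceding bounds give $\mathbb E\|\hat L-L_V\|_F^2\le CmB^{-1/4}$. By (11),

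$$\hat L+\hat L^T=\hat U\hat U^T+\sum_b(R_b-\hat U_b\hat U_b^T)-I\succeq-\tfrac32I$$

on $[0,J)$. Together with (2), this implies $\|f-\hat f\|\le4\|(\hat L-L_V)f\|$. By (9),

$$\mathbb E\|f-\hat f\|^2\le CmB^{-1/4}.$$

By (3), the same bound holds for $a-\hat a$, where $\hat a=-\hat L\hat f$. Finally, let $L_0$ be the block-diagonal part of $L$. Then

$$g-y=(a-\hat a)+L_0(f-\hat f)+(L-L_0)f ,$$

and the last term has expected squared norm $O(B)$ by (9). This proves (12). From now on, $B$ is fixed.

*Step 2: An algebra of matrices.* Let $\mathsf E=\operatorname{diag}(e^{2\pi ik/m})$, and let $\mathsf S$ be the cyclic shift. Let $\mathcal A_0$ consist of the sequences of real matrices that are finite sums of terms

$$c_m\,\mathsf E^a\mathsf S^l\,\Gamma .$$

Here $c_m$ is bounded and deterministic, and $a,l$ are fixed integers. The matrix $\Gamma$ is circulant, with eigenvalues $H(\hat z_{\xi-s},\dots,\hat z_{\xi+s})$ for a fixed bounded measurable function $H$.

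Conjugation by $\mathsf E$ shifts the eigenvalues of a circulant matrix. Hence $\mathcal A_0$ is an algebra, closed under transposition, whose members have deterministically bounded norms.

Call a member *local* if it can be written with every $\Gamma=I$. Local matrices are deterministic and cyclically banded. They are closed under ordinary and entrywise products. Call a member *flat* if, for every $\eta>0$, all its entries are at most $m^{-1/2+\eta}$ in magnitude outside an event of negligible probability. A product of a local and a flat matrix, in either order, is flat.

Every member of $\mathcal A_0$ is the sum of a local and a flat matrix. To see this, note that the eigenvalues of $\Gamma$ have a common mean $\bar H$, except at $O(1)$ frequencies. Changing one independent variable $\hat z_\xi$ changes each entry of $\Gamma$ by $O(1/m)$. The bounded-differences inequality [19] then gives the required bound on the entries of $\Gamma-\bar HI$. Replace each $\Gamma$ by $\bar HI$ and take real parts to obtain the local part.

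*Step 3: Tree fields.* Condition on the input, and regard $\zeta$ as a standard Gaussian vector in $\mathbb R^m$. We define two kinds of random vectors recursively.

- For $Y\in\mathcal A_0$, the vector $Y\zeta$ is a *tree field*.
- A coordinatewise Wick product of an odd number $d\ge3$ of tree fields is a *source*.
- If $Y$ is flat and $\psi$ is a source, then $Y\psi$ is a tree field.

Let $\mathcal G_0$ be the linear span of the tree fields. It is invariant under local matrices.

**Lemma 6 (Tree fields).** For any fixed finite family, the following statements hold conditionally on the input. Parts (b) and (c) hold uniformly in the coordinates, outside an event of negligible probability.

(a) The covariance matrices of tree fields and sources have deterministically bounded norms.

(b) Joint cumulants of order at least three of coordinates of tree fields tend to zero. The cross-covariance matrix of two tree fields is a local matrix up to $o(1)$ in each entry.

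(c) If $\pi$ is an odd polynomial and $t^1,\dots,t^d\in\mathcal G_0$, then

$$\pi(t_k^1,\dots,t_k^d)=\sum_i(\Lambda_it^i)_k+\sum_j(\Lambda_j'\psi^j)_k+o(1)\quad\text{in }L^2 .$$

Here the $\psi^j$ are finitely many sources, the matrices $\Lambda_i,\Lambda_j'$ are local and diagonal, and $(\Lambda_i)_{kk}=\mathbb E\,\partial_i\pi(t_k^1,\dots,t_k^d)+o(1)$.

*Proof.* (a) Each coordinate is a multiple integral. Before symmetrization, the Gram matrix of the tensors of a source is the entrywise product of the Gram matrices of its factors. The operator norm is submultiplicative for entrywise products, and symmetrization is an orthogonal projection. The claim follows by induction.

(b) By T2, a cumulant of order $q\ge2$ is a finite sum of values of connected graphs. Each graph is built from $q$ trees. The root of a tree is a *pinned* vertex of degree one, labeled by the given coordinate. Each Wick product gives a *free* vertex, whose label is summed over $\mathbb Z_m$. A free vertex has even degree at least four, and the edge to its parent carries a flat matrix. Pairing two leaves $Y\zeta$ and $Y'\zeta$ gives a *cross edge* carrying $YY'^T\in\mathcal A_0$. Cross edges always join different trees.

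Split every cross edge into its local and flat parts, and treat each resulting term separately. Call the connected components formed by the local edges *clusters*.

Suppose a cluster consists of exactly two free vertices, and its only flat edge ends are those of their two parent edges. The two vertices then lie in different trees. Summing their labels replaces the cluster by a cross edge between their parents. This edge carries $Y\Lambda Y'^T\in\mathcal A_0$, where $\Lambda$ is an entrywise product of local matrices. The operation preserves connectedness, the remaining degrees, and the remaining parent edges. Split the new edge and repeat until no such cluster remains.

Now every cluster without a pinned vertex has at least four flat ends. Indeed, their number is even and is at least the number of vertices. A single vertex has degree at least four and no loops. Two vertices with only two flat ends have been excluded.

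Summing the labels of such a cluster costs $O(m)$. A cluster containing a pinned vertex costs $O(1)$. Each flat end contributes a factor $m^{-1/4+\eta/2}$. Hence the graph has value

$$O(m^{-e/4+C\eta}),$$

where $e$ is the number of flat ends in the clusters that contain pinned vertices. For small $\eta$, this tends to zero unless $e=0$. If $e=0$, those clusters contain no free vertex. Connectedness then forces the graph to be a single local edge between two pinned vertices. This proves (b).

(c) By multilinearity, it suffices to consider a product of an odd number of tree fields. By (b) and T3, all flattenings of their symmetric tensors tend to zero.

Expand the product by T2. Suppose that, in some term, two tensors share a nonempty set of indices that does not exhaust both. The norm of their contraction is then at most the norm of a flattening of one times the norm of the other. Contracting with the remaining tensors costs only their norms, so this term tends to zero.

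In the other terms, some factors are paired completely, giving covariances, and the rest form a Wick product. By (b), the covariances may be replaced by diagonal entries of local matrices. The number of unpaired factors is odd. If it is at least three, we obtain a source. The terms with one unpaired factor give the stated linear part, by the Gaussian moment formula. ∎

*Step 4: Closure.* For sequences of vectors or matrices, put

$$\|Y\|_*^2=\limsup_{N\to\infty}m^{-1}\mathbb E\|Y\|_F^2 .$$

Let $\mathcal G$ be the closure of $\mathcal G_0$ for this seminorm. Let $\mathcal A$ consist of the matrices in the closure of $\mathcal A_0$ that depend only on the input and have deterministically bounded norm.

The class $\mathcal A$ is an algebra, as one sees by approximating the two factors of a product successively. By the Weierstrass theorem, it is closed under continuous functions of its symmetric members. It contains the projections onto intervals, by Fejér approximation of their indicators. Hence it contains $R_b$ and $A_b^{\pm1}$.

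Truncating $h$ and the values $\hat z_\xi$ shows that $A_b^{-1}U_b$ is a $\|\cdot\|_*$-limit of members of $\mathcal A$. We have $\operatorname{clip}(Y)=\theta(YY^T)Y$ with $\theta(s)=\min(1,s^{-1/2})$, and $\operatorname{clip}$ is 1-Lipschitz. It follows that $\hat U_b\in\mathcal A$.

Put $\Pi_{\ge b}=\sum_{b'\ge b}\Pi_{b'}$. For $Y\in\mathcal A$, a local matrix $\Lambda$, and a source $\psi$, we have

$$Y\zeta\in\mathcal G,\qquad \Pi_{\ge b+1}Y\Pi_b\,\Lambda\psi\in\mathcal G. \tag{13}$$

The first claim is immediate. For the second, approximate $Y'=\Pi_{\ge b+1}Y\Pi_b$ within $\eta$ by $\Lambda_0+Y_0$, with $\Lambda_0$ local and $Y_0$ flat. On the band of $\Lambda_0$, the matrix $Y'$ has only $O(1)$ nonzero entries, and the restriction of $Y_0$ has seminorm zero. Hence $\|\Lambda_0\|_*\le\eta$. Thus $Y'$ is a limit of flat matrices, and Lemma 6(a) proves the claim.

*Step 5: Induction over the blocks.* We prove that

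$$\Pi_{\ge b}Y\hat w_b\in\mathcal G\qquad\text{for every }Y\in\mathcal A. \tag{14}$$

This holds for $b=1$. Assume it holds for $b$. Then $y_b\in\mathcal G$. We claim that, for each $\eta>0$, there are local matrices and finitely many sources such that

$$\Big\|\hat f_b-\Pi_b\Big(\Lambda y_b+\Lambda'\Pi_b\zeta+\sum_j\Lambda_j\psi^j\Big)\Big\|_*\le\eta. \tag{15}$$

We make three approximations, in the following order.

First, by Lemma 1, approximate $\hat f_b$ on its interval by an odd Lipschitz function $F$ of finitely many shifts of $y_b$ and $\Pi_b\zeta$.

Second, replace these two vectors by members of $\mathcal G_0$, with an error that is sufficiently small in terms of $F$. By Lemma 6, the arguments of $F$ are now asymptotically Gaussian, with bounded moments and covariance at most $RI$ for some $R$.

Third, replace $F$ by an odd polynomial $\pi$. We can make $\mathbb E(F-\pi)^2$ uniformly small under all centered Gaussian laws with covariance at most $RI$, while keeping $\|\mathbb E\nabla\pi\|\le C_F$, where $C_F$ depends only on $F$. To do so, multiply $F$ by a wide even cutoff. Then convolve with a narrow even probability density whose Fourier transform has compact support. These operations increase the Lipschitz constant by at most a fixed factor. The Taylor polynomials of the result, and their gradients, converge locally uniformly and are dominated by a function $Ce^{C\|\cdot\|}$. One of them serves as $\pi$.

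Now apply Lemma 6(c). Its linear coefficients are bounded in terms of $F$ alone, so in the linear terms we may restore $y_b$ and $\Pi_b\zeta$. This proves (15).

Substituting (15) into the recursion shows that, up to $O(\eta)$ in $\|\cdot\|_*$, the vector $\Pi_{\ge b+1}Y\hat w_{b+1}$ equals

$$\Pi_{\ge b+1}Y(I-\hat U_b^T\Lambda\hat U_b)\hat w_b-\Pi_{\ge b+1}Y\hat U_b^T\Pi_b\Big(\Lambda'\Pi_b\zeta+\sum_j\Lambda_j\psi^j\Big).$$

The first term belongs to $\mathcal G$ by (14), and the second by (13). Since $\mathcal G$ is closed, the induction is complete.

Thus $y\in\mathcal G$, and so $(\sum_ic_iy_{k+i})_k\in\mathcal G$. By Lemma 6(b), the coordinates of a member of $\mathcal G_0$ are asymptotically normal with deterministic variances. Hence

$$\frac1J\sum_{k<J}d\Big(\sum_ic_iy_{k+i}\Big)\to0 .$$

Use (12) and let $B\to\infty$. ∎

### D. Global convergence

*Proof of Theorem 1.* Since $\|W_0\|^2=o(K)$, Lemma 5 allows us to replace $\widetilde e(k)$ by the reference error $a_k$, with $q_0=0$.

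By (9), the process $(g_{\kappa+j},a_{\kappa+j},n_{\kappa+j})_{j\in\mathbb Z}$ has bounded moments of all orders. Take any subsequential limit. It is stationary and satisfies (4). We show that it also has properties (i) and (iii).

*Independence and bounded spectrum.* By (10), $g_{\kappa+i}$ is approximated in $L^2$ by $v_{\kappa+i}^Tw_{\kappa-s}$, when first $N\to\infty$ and then $s\to\infty$. These variables are jointly independent of $(n_{\kappa+j})_{j\ge-s}$. Hence the limits $g$ and $n$ are independent. By (8) and (9), the limit also satisfies

$$\mathbb E\Big(\sum_ic_ig_i\Big)^2\le C\sum_{i,j}c_ic_j\rho(i-j),\qquad\text{that is,}\qquad S_g\le CS_\rho, \tag{16}$$

where $C$ depends only on $\nu$.

*Gaussianity.* Mark with a superscript $s$ the reference filter restarted from zero at time $s$, using the same signals. By (7), (3), and (9),

$$\sum_{k\ge s}\mathbb E\big[(f_k-f_k^s)^2+(a_k-a_k^s)^2\big]\le C\,\mathbb E\|w_s\|^2\le CD .$$

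Consequently, $\sum_{j<J}\mathbb E(G_{s+j}-G_{s+j}^s)^2\le CD$, with $C$ independent of $s$ and $T$.

Take $s=\kappa$. By stationarity of the signals, $G_{\kappa+j}^\kappa$ has the law of $G_j$. For $j<J$, the laws of $G_{\kappa+j}$ and $G_\kappa$ differ by at most $J/K$ in total variation. Averaging over $j$ gives

$$d(G_\kappa)\le\frac1J\sum_{j<J}d(G_j)+\frac{C}{\sqrt T}+\frac{2J}{K}.$$

Apply Proposition 1, and then let $T\to\infty$. Every finite linear combination of the limit $g$ is centered normal. This completes (i).

*Energy balance.* Let $\Theta$ move each coordinate of $\mathbb R^D$ to the position in which all its delays are increased by one, discarding those that leave the window. Then $\|\Theta\|\le1$. For fixed $l\ge0$,

$$\Theta^lv_k=v_{k+l}+o(1),\qquad(\Theta^T)^lv_k=v_{k-l}+o(1)$$

in every $L^p$, because only $O(M^{P-1})$ coordinates meet the boundary of the window. Using (8) and (9), we obtain

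$$\mathbb E\big[w_{k+1}^T\Theta^lw_{k+1}-w_k^T\Theta^lw_k\big]=-\mathbb E\big[f_k(v_{k+l}+v_{k-l})^Tw_k\big]+\rho(l)\,\mathbb Ef_k^2+o(1).$$

The average of the left-hand side over $k<K$ is $O(D/K)\to0$. Substituting (10) and passing to the limit gives

$$\mathbb E[f_0(g_l+g_{-l})]=\rho(l)\,\mathbb Ef_0^2+\sum_{j\ge1}\big(\rho(j+l)+\rho(j-l)\big)\mathbb E[f_0f_{-j}] ,$$

which is (iii).

Every subsequential limit is therefore a steady state. This proves existence, and Lemma 2 gives convergence of the whole sequence. The second moments converge by (9) and Lemma 5. ∎

**Corollary 1 (Performance of the DS-VNLMS).** In the setting of Theorem 1, suppose that the noise law has no atoms. Then

$$\mathbb E\,e(\kappa)^2\to\mathbb Ea_0^2+\mathbb En_0^2,\qquad \mathbb P[\text{update at }\kappa]\to\mathbb P[|a_0+n_0|>\overline\gamma],$$

$$\mathbb P\big[\|\widetilde{\mathbf w}(\kappa+1)\|>\|\widetilde{\mathbf w}(\kappa)\|\big]\to\mathbb P[f_0^2>2a_0f_0].$$

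*Proof.* By (1), the deviation increases exactly when

$$\varphi(e(k))^2\,\|\mathbf x(k)\|^2/\alpha(k)>2\varphi(e(k))\,\widetilde e(k).$$

The ratio $\|\mathbf x(k)\|^2/\alpha(k)$ tends to one in probability. Since $n_0$ has no atoms and is independent of $a_0$, the boundaries of both limiting events have probability zero. Theorem 1 now gives all three limits. ∎

## V. White and strongly correlated inputs

Let $Z$ be standard normal and independent of $n_0$, and define

$$\Psi(q)=\mathbb E\,\varphi(\sqrt qZ+n_0)^2-2q\,\mathbb P\big[|\sqrt qZ+n_0|>\overline\gamma\big].$$

If $a_0$ is assumed to be $\mathcal N(0,q)$, Gaussian integration by parts turns the energy relation into $\Psi(q)=0$. This is the prediction of the Gaussian method of [6], and it does not involve the input spectrum.

### A. White input

**Corollary 2 (White input).** The function $\Psi$ has a unique zero $q_*$, and $q_*>0$. For white input and every order $P$, the steady-state errors $a_k$ are i.i.d. $\mathcal N(0,q_*)$ and independent of the noise.

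*Proof.* The function $\Psi$ is continuous, $\Psi(0)>0$, and $\Psi(q)/q\to-1$ as $q\to\infty$. Hence it has a positive zero. For white input, (4) reads $a=g$. A white Gaussian sequence $g$ of variance $q$ satisfies (iii) for $l\ne0$, and satisfies it for $l=0$ exactly when $\Psi(q)=0$. Each zero thus gives a steady state, and Lemma 2 proves both claims. ∎

Suppose now that the noise is Gaussian with variance $\sigma_n^2$, and write $\overline\gamma^2=\tau\sigma_n^2$. Let $\phi$ and $Q$ be the standard normal density and tail. With $t=\overline\gamma/\sqrt{\sigma_n^2+q_*}$, the equation $\Psi(q_*)=0$ becomes

$$\frac{t\,\phi(t)}{Q(t)}=\Big(1+\frac2\tau\Big)t^2-1. \tag{17}$$

The limiting update rate is $\operatorname{erfc}(t/\sqrt2)$. Since $q_*>0$, it always exceeds the value $\operatorname{erfc}(\sqrt{\tau/2})$ used in [3]. Solving (17) gives the following rounded values.

| $\tau$ | $q_*/\sigma_n^2$ | Limiting update rate | $\operatorname{erfc}(\sqrt{\tau/2})$ |
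|---|---|---|---|
| 3 | 0.19 | 0.113 | 0.083 |
| 4 | 0.16 | 0.063 | 0.046 |
| 5 | 0.14 | 0.036 | 0.025 |

The last column remains a valid upper bound on the probability of a harmful update, because such an update requires $|n_k|>\overline\gamma$.

For $P\ge2$, the proof also gives the whole learning curve of a random unknown system, for any noise satisfying A2.

**Corollary 3 (Learning curve).** Let the input be white and $P\ge2$. In place of A3, let $\widetilde{\mathbf w}(0)\sim\mathcal N(0,q_0I/\bar\alpha)$ be independent of the signals, with $q_0>0$. Then, for every $t\ge0$,

$$\sigma_x^{2P}\,\mathbb E\|\widetilde{\mathbf w}(\lfloor tD\rfloor)\|^2\to q(t),\qquad\text{where }q'=\Psi(q),\quad q(0)=q_0 .$$

*Proof.* Take $w_0=W_0$. By Lemma 5, it suffices to study $q_k=\mathbb E\|w_k\|^2/D$. Its increments are $O(1/D)$.

Apply Section IV-B to $G_k=g_k=a_k$. The covariance of $\hat v$ is diagonal. Its entries are $O(1/D)$, and all but $o(D)$ of them equal $\sigma_x^{2P}/\bar\alpha\sim1/D$. By (9), $\mathbb E\varsigma(w_{k-3M})^2=q_k+o(1)$. Hence, uniformly in $3M\le k<TD$,

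$$D(q_{k+1}-q_k)=\mathbb E\big[f_k^2\|v_k\|^2-2a_kf_k\big]=\Psi(q_k)+o(1).$$

Every limit of the interpolated sequence therefore solves the differential equation. The solution is unique, because $\Psi$ is smooth on $(0,\infty)$ and the solution stays between $q_0$ and $q_*$. ∎

### B. Strongly correlated input

The experiments in [3] also use a first-order autoregressive input with a pole near one. In this regime, the steady state has a different explicit form.

**Corollary 4 (Failure of the Gaussian assumption).** Let $r(l)=\lambda^{|l|}$, with any order $P$. As $\lambda\uparrow1$, the steady-state law of $a_0$ converges, with all moments, to the law with distribution function

$$F_\infty(s)=\frac{\mathbb P[n_0\ge\overline\gamma-s]}{\mathbb P[n_0\ge\overline\gamma-s]+\mathbb P[n_0>\overline\gamma+s]}. \tag{18}$$

For Gaussian noise and every $\overline\gamma>0$, the variable $a_0$ is not Gaussian when $\lambda$ is close enough to one. Moreover,

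$$\lim_{\tau\to\infty}\ \lim_{\lambda\uparrow1}\ \frac{\mathbb Ea_0^2}{q_*}=\frac{\pi^2}{12}.$$

*Proof.* Put $\theta=\lambda^P$. Equation (4) gives

$$a_{k+1}=\theta(a_k-f_k)+(g_{k+1}-\theta g_k).$$

By (16), the last term has variance at most $C(1-\theta^2)$. By (9), the moments of $a_0$ are bounded independently of $\lambda$.

Every limiting law is therefore invariant under $a\mapsto a-\varphi(a+n_0)$, with $n_0$ independent of $a$. This map is the projection onto $[-n_0-\overline\gamma,\,-n_0+\overline\gamma]$. Its invariant distribution function satisfies

$$F_\infty(s)=\mathbb P[n_0\ge\overline\gamma-s]+F_\infty(s)\,\mathbb P[-\overline\gamma-s\le n_0<\overline\gamma-s].$$

Solving and using the symmetry of the noise gives (18), whose denominator is at least $p_0$.

For Gaussian noise,

$$\log(1-F_\infty(s))=-\frac{(s+\overline\gamma)^2}{2\sigma_n^2}+O(\log s)\qquad\text{as }s\to\infty .$$

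The law is symmetric, and no centered normal law has this tail. Since normal laws form a weakly closed set, $a_0$ is not Gaussian for $\lambda$ close to one.

For the last claim, put $u=\sqrt\tau$. Under (18), the probability that $ua_0/\sigma_n$ exceeds $y\ge0$ is

$$\frac{Q(u+y/u)}{Q(u-y/u)+Q(u+y/u)}\longrightarrow\frac1{1+e^{2y}}\qquad(u\to\infty).$$

It is at most $e^{-2y}$, because $\phi(t)/Q(t)\ge t$ for all $t$. The limiting logistic law has variance $\pi^2/12$. By dominated convergence, the variance of (18) is asymptotic to $(\pi^2/12)\,\sigma_n^2/\tau$.

In (17), the same inequality gives $t^2\ge\tau/2$, so $t\to\infty$. The expansion $t\phi(t)/Q(t)=t^2+1-2t^{-2}+O(t^{-4})$ then yields $\tau-t^2\to1$. Hence $q_*\sim\sigma_n^2/\tau$, which proves the claim. ∎

Thus a long filter does not in general have a Gaussian noiseless error. The old updates contribute a Gaussian term, but with correlated input the recent updates remain individually visible and can change the excess error.

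## VI. Conclusions

In this paper, the steady state of the DS-VNLMS algorithm has been determined in the long-memory limit, for every Volterra order and for white and colored Gaussian inputs. It is the unique solution of the local equation (4) and the spectral balance (5). It depends on the input and the order only through $r(l)^P$. It gives the mean-square error, the update rate, and the probability of a harmful update.

For white input, the classical Gaussian equation has been proved exact, and the learning curve has been obtained for $P\ge2$ and a random unknown system. For strongly correlated input, the Gaussian assumption has been disproved and the limiting law found in closed form.

The results are asymptotic and give no rate of convergence in $N$. Non-Gaussian inputs and the transient under colored input are not covered.
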